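\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[prop]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{On the smallest possible loss of the coordinatewise coupling of two probability measures with a common copula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two probability measures on $\R^n$ with a common copula $C$ can be coupled by applying their marginal quantile functions to one vector with law $dC$. For the cost $\|x-y\|_q^p$ with $1\le p<q\le\infty$, this coupling overestimates the Wasserstein distance by a factor of up to $n^{1/p-1/q}$. We ask how small the worst case over all marginals can be made by choosing $C$. For $n\ge16$ and up to universal constants, we construct a copula for which it is at most $(\log\log n)^{3/p}$, and we prove that for every copula it is at least $(\log\log n)^{(1/p-1/q)/10}$. The exact exponent is left open.
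\end{abstract}

\noindent{\bf Keywords:} Optimal transport, Singular copula, Wasserstein distance, Quantile coupling, High dimension.

\noindent{\bf AMS Classification (2020):} 49Q22, 60E15, 62H05.

\section{The loss of the coordinatewise coupling under a common copula}

For $p\in[1,\infty)$, $q\in[1,\infty]$ and probability measures $\mu,\rho$ on $\R^n$, consider the Wasserstein distance
$$\cW_{p,q}(\mu,\rho)=\inf_\nu\left(\int\|x-y\|_q^p\,\nu(dx,dy)\right)^{1/p},$$
where $\nu$ runs over the couplings of $\mu$ and $\rho$. On the real line, the infimum is attained by evaluating the quantile functions $F_\mu^{-1}$ and $F_\rho^{-1}$ at the same uniform variable.

A copula $C$ is the distribution function of a vector $U=(U_1,\dots,U_n)$ whose coordinates are uniform on $[0,1]$. The measures $\mu$ and $\rho$, with marginals $\mu_j$ and $\rho_j$, both admit the copula $C$ if they are the laws of
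$$X=\big(F_{\mu_j}^{-1}(U_j)\big)_{j\le n}\quad\text{and}\quad Y=\big(F_{\rho_j}^{-1}(U_j)\big)_{j\le n}.$$
Alfonsi and Jourdain \cite{aj} denote the law of $(X,Y)$ by $\mu\diamond\rho$ and prove that this coupling is optimal when $p=q$. For $p<q<\infty$ and any $C$ other than $C_n^+(u)=\min_ju_j$, they find marginals for which it is not optimal.

To measure this failure, let $\cD_{p,q}(\mu,\rho)=\E[\|X-Y\|_q^p]^{1/p}$. We call \emph{loss} of $C$ the smallest constant $K_{p,q}(C)$ such that
$$\cD_{p,q}(\mu,\rho)\le K_{p,q}(C)\,\cW_{p,q}(\mu,\rho)$$
for all $\mu,\rho$ admitting the copula $C$. The loss is the same if we only allow atomless marginals, for which the copula is unique. Indeed, adding $u\mapsto\eta u$ to all quantile functions preserves $\cD_{p,q}$ and changes $\cW_{p,q}$ by at most $2n\eta$. Optimality for $p=q$ and the comparison of the two norms give
\begin{equation}\label{triv}
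1\le K_{p,q}(C)\le n^{|1/p-1/q|}.
\end{equation}

Each half of the result of \cite{aj} suggests an improvement. One may look for a copula under which $\mu\diamond\rho$ stays nearly optimal when $p<q$, or try to show that it is far from optimal under every copula. Both questions concern $\inf_CK_{p,q}(C)$, which lies between two powers of $\log\log n$.

\begin{prop}\label{main}
There is a universal constant $A$ such that the following holds for every $n\ge16$.
\begin{itemize}
\item There is an $n$-dimensional copula $C^\star$ such that, for all $1\le p<q\le\infty$,
$$K_{p,q}(C^\star)\le A\,(\log\log n)^{3/p}.$$
\item For every $n$-dimensional copula $C$ and all $1\le p<q\le\infty$,
$$K_{p,q}(C)\ge A^{-1}(\log\log n)^{\frac1{10}\left(\frac1p-\frac1q\right)}.$$
\end{itemize}
\end{prop}

We do not know the exact exponent. The copula $C^\star$ is obtained by a probabilistic construction.

\begin{rem}
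The case $p=q=2$ goes back to Cuesta-Albertos, R\"uschendorf and Tuero-D\'iaz \cite{crt}, and Benth, Di Nunno and Schroers \cite{bds} treat $p=q$ in infinite dimension. For $p\ne q$, the only estimates for arbitrary marginals that we know in the literature come from the equivalence of norms and lose a power of $n$, as in \cite[Corollary 2.7]{akrv}. Li and Anantharam \cite{la} study couplings of a family of measures that are pairwise optimal up to a factor. There the coupling is chosen for a given family, whereas here it is imposed and the family is chosen.

Several ingredients of the proof are borrowed. Copulas with fractal supports appear in \cite{fnr}, and Lipschitz functions adapted to a thin set are a theme of \cite{acp}. Shifted grids, Fr\'echet weights and the choice of a scale by the chain rule for entropy are standard devices. Lemma \ref{select} is an energy argument in the manner of \cite{fk}. Its qualitative counterpart, the extraction of nearly exchangeable subfamilies by Ramsey's theorem, is classical (see \cite{dtv}).
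\end{rem}

\begin{rem}
An absolutely continuous copula gains nothing over \eqref{triv} when $p<q$. Take $X_j=\lfloor NU_j\rfloor$ and $Y_j=\lfloor NU_j+a\rfloor$ with $0<a<1$. For $x\in\Z^n$, let $x^j=x+e_1+\dots+e_j$ and $w_x=\min_j\P(X=x^{j-1},Y=x^j)$. Remove the mass $w_x$ from each step $(x^{j-1},x^j)$, and add it to $(x^0,x^n)$ and to each $(x^j,x^j)$, $0<j<n$. This gives another coupling, and with $w=\sum_xw_x$,
$$\cD_{p,q}^p\ge nw,\qquad \cW_{p,q}^p\le n(a-w)+n^{p/q}w.$$
As $N\to\infty$, $w\to a(1-a)^{n-1}$. This is clear for a continuous density and follows in general by approximation in $L^1$. Letting $a\to0$ yields $K_{p,q}(C)=n^{1/p-1/q}$.
\end{rem}

\begin{rem}
For $p>q$ there is no growing lower bound, since $K_{p,q}(C_n^+)\le2^{1/q-1/p}$. Let $\phi(x,y)=\|(x-y)^+\|_q^p$, and let $x(u)$, $y(v)$ be coordinatewise nondecreasing curves. The function $\|(x(u)-y(v))^+\|_q^q$ is submodular, nondecreasing in $u$ and nonincreasing in $v$. Its convex power $\phi(x(u),y(v))$ is therefore submodular, so that among uniform pairs $(u,v)$ its expectation is smallest for $u=v$ \cite[Theorem 3.1.2]{rr}. Finally, $\|x-y\|_q^p$ lies between $\phi(x,y)+\phi(y,x)$ and $2^{p/q-1}$ times this sum.
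\end{rem}

\section{Proof of Proposition \ref{main}}

Set $\ell=\log\log n$. By \eqref{triv}, we may assume that $n$ exceeds a suitable universal constant. The estimates $O(\cdot)$ and $o(\cdot)$ are uniform in everything but $n$. We write $|\cdot|$ for Lebesgue measure or cardinality, and $f(u)=(f_1(u_1),\dots,f_n(u_n))$. The first assertion is a consequence of the following lemma.

\begin{lem}\label{core}
There are $\Lambda=O(\ell^3)$ and a probability measure $\alpha$ on $[0,1]^n$, whose marginals have densities between $1/2$ and $2$, with the following property. Let $(V,V')$ be a coupling of $\alpha$ with itself, let $f_j,g_j:[0,1]\to\R$ be nondecreasing, and set
$$M(f,g)=\E\Big[\max_j\big(g_j(V'_j)-f_j(V_j)\big)^+\Big].$$
If $\sum_j|\{f_j<g_j\}|\le1$, then
\begin{equation}\label{coreineq}
\sum_{j=1}^n\int_0^1(g_j-f_j)^+\,du\le\Lambda\,M(f,g).
\end{equation}
\end{lem}

We first deduce the assertion. Let $f_j,g_j:[0,1]\to\R$ be any nondecreasing functions, $D_j=g_j-f_j$, and let $\theta\ge0$ be the smallest number with $\sum_j|\{D_j>\theta\}|\le1$. Applied to $f$ and $g-\theta$, the lemma gives $\sum_j\int(D_j-\theta)^+\le\Lambda M(f,g)$.

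If $\theta>0$, then $\sum_j|\{D_j\ge\theta\}|\ge1$. Round $f_j$ up and $g_j$ down to multiples of $\theta/3$. The resulting functions satisfy $\hat f_j<\hat g_j$ on $\{D_j\ge\theta\}$. Then lower $\hat g_j$ to $\min(\hat f_j(0),\hat g_j(0))$ on an interval $[0,u)$, chosen so that $\sum_j|\{\hat f_j<\hat g_j\}|=1$. These operations do not increase $M$, so the lemma gives $\theta/3\le\Lambda M(f,g)$. In all cases,
$$\E\Big[\max_jD_j(V_j)^+\Big]\le\theta+2\sum_j\int_0^1(D_j-\theta)^+du\le5\Lambda M(f,g).$$
For $p>1$, apply this to $f$ and $g-\tau$ and integrate against $p(p-1)\tau^{p-2}d\tau$ on $(0,\infty)$. Exchanging also the roles of $(f,V)$ and $(g,V')$, we get for every $p\ge1$
\begin{equation}\label{sup}
\E\|g(V)-f(V)\|_\infty^p\le10\Lambda\,\E\|g(V')-f(V)\|_\infty^p.
\end{equation}

For $p<q<\infty$, let $\zeta_1,\dots,\zeta_n$ be independent with $\P(\zeta_j\le t)=\exp(-t^{-q})$ for $t>0$. Then $\max_j\zeta_j|z_j|$ has the law of $\|z\|_q\zeta_1$, and $\E[\zeta_1^p]<\infty$. Applying \eqref{sup} to $\zeta_jf_j$ and $\zeta_jg_j$ and averaging over $\zeta$, we see that it also holds with $\|\cdot\|_q$ on both sides. It extends to unbounded functions on $(0,1)$ by clipping their values to $[-t,t]$ and letting $t\to\infty$.

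Let $C^\star$ be the copula of $\alpha$. Two measures admitting this copula are the laws of $f(V)$ and $g(V)$ for some nondecreasing $f_j,g_j$, and $\mu\diamond\rho$ is the law of this pair. By disintegration, every coupling of them is the law of some $(f(V),g(V'))$. Hence $K_{p,q}(C^\star)^p\le10\Lambda$.

\paragraph{Construction of $\alpha$.}
The measure $\alpha$ is a mixture of Cantor measures built on trees. Whatever $f$ and $g$, each distance $s$ will correspond to a level at which a typical node is at distance of order at least $s$ from the other nodes, while only $O(\ell)$ coordinates vary by more than $s$ inside it.

Let $h$ be the smallest even integer above $3\ell$, $R=\lceil10\log n\rceil$ and $L=A_0h$, where $A_0$ is a large universal integer. Let $\cE$ consist of the numbers $2^{-1},2^{-2},2^{-4},2^{-8},\dots$ up to the first one, $\eps_*$, that is at most $1/n$. Then $|\cE|=O(\ell)$, and $[1/2,1]$ is covered by the intervals
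$$J_\eps=[1-\eps,1-\eps^2]\quad(\eps\ne\eps_*),\qquad J_{\eps_*}=[1-\eps_*,1].$$
We build one tree for each of them.

Fix $\eps\in\cE$. For $k\ge1$ set $\delta_k=5^{1-k}\eps^2/4$ and $N_k=m_1\cdots m_k$, where $m_1=2/\delta_1-1\ge31$ and $m_k=5$ for $k\ge2$. The interval $[0,1]$ has level $0$. Its pieces are the $m_1$ overlapping intervals $[i\delta_1/2,i\delta_1/2+\delta_1]$, $0\le i<m_1$, which have level $1$. The pieces of an interval of level $k\ge1$ are its five closed fifths, which have level $k+1$. Since $5$ is odd, the $N_k$ intervals of level $k\ge1$ form two grids. One tiles $[0,1]$ and has endpoints in $\delta_k\Z$. The other tiles $[\delta_1/2,1-\delta_1/2]$ and has endpoints in $\delta_k(\Z+\frac12)$.

Each node $v$ of the tree carries intervals $I_1(v),\dots,I_n(v)$ of its own level, the root having level $0$. A node $v$ of level $k-1$ has $m_k^{10h}$ groups of $m_k$ children. In each group and for each $j$, the pieces of $I_j(v)$ are assigned to the children by a bijection.

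A \emph{slab} of level $k\ge1$ is a pair $(j,I)$ with $I$ of level $k$. It contains the nodes $v$ with $I_j(v)=I$, that is, exactly $N_k^{10h}$ of the $N_k^{10h+1}$ nodes of level $k$. For a set $\cA$ of slabs of level $k$, we call $|\cA|/N_k$ its \emph{mass} and write $\cA(v)=\{j:(j,I_j(v))\in\cA\}$. A node of level $k$ is \emph{$\Delta$-tangled} if, for some $\Delta'\ge\Delta$, it has two descendants of level $k+\Delta'$, coming from distinct children, whose $j$-th intervals are at distance at most $n^3\delta_{k+\Delta'}$ for at least $L$ indices $j$.

\begin{lem}\label{tree}
The bijections can be chosen so that the following holds for all $k\ge1$.
\begin{itemize}
\item[(a)] The proportion of nodes of level $k$ lying in $h+1$ given slabs with distinct indices $j$ is $N_k^{-h-1}$, up to a relative error of at most $31^{-h}$.
\item[(b)] Let $\cA$ be a set of slabs of level $k$ and mass $2L$. In each slab of level $k$, all but a proportion $2^{1-h}$ of the nodes $v$ have this property: if $|\cA(v)|\ge L$, then for every ordered pair $(v',v'')$ of distinct children there is $j\in\cA(v)$ such that $I_j(v')$ is the first and $I_j(v'')$ the last fifth of $I_j(v)$.
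\item[(c)] For $\Delta\ge R$, the proportion of $\Delta$-tangled nodes in each slab of level $k$ is at most $2^{-\Delta}+N_k^{-h}$.
\item[(d)] Let $\cA$ be a set of slabs of level $1$ and mass $2L$. After deleting at most $2N_1^{2h}$ groups of level $1$, any distinct remaining nodes $v',v''$ of level $1$ with $|\cA(v'')|\ge L$ satisfy $I_j(v')\subset[0,1-\eps)$ for some $j\in\cA(v'')$.
\end{itemize}
\end{lem}

\begin{proof}[Proof of Lemma \ref{tree}]
Choose all bijections independently and uniformly. In each statement, the number of choices of slabs and of $\cA$ at level $k$ is at most $(nN_k)^{2LN_k+1}\le\exp(N_k^h)$, because $N_k^{h-2}\ge(\log n)^9$. By a union bound over these choices and over $k$, it suffices to bound each failure probability by $2\exp(-N_k^{2h})$.

(a) We require that, from level $k-1$ to level $k$, the number of nodes carrying the prescribed intervals be multiplied by $m_k^{9h}$, up to a relative error $N_k^{-3h}$. These errors accumulate to less than $31^{-h}$. Condition on the earlier levels and suppose that they meet the requirement. Each group below a suitable parent contains one suitable child with probability $m_k^{-h}$, and none otherwise. The count is thus binomial with mean at least $N_k^{9h}/2$. Chernoff's inequality bounds the failure probability by $2\exp(-N_k^{3h}/6)$.

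(b) Given the first $k$ levels, the nodes fail independently, each with probability at most $5^{20h+2}(24/25)^L\le2^{-h}$. By Hoeffding's inequality, the failing proportion in a slab exceeds $2^{-h}+N_k^{-h}$ with probability at most $\exp(-2N_k^{8h})$.

(c) Take two descendants of level $k+\Delta'$ coming from distinct children. Given the intervals of the first, those of the second are independent over $j$, and each takes any given value with probability at most $2\cdot5^{-\Delta'}$. At most $2n^3+3$ values are close to the interval of the first. For $\Delta'\ge R$ we have $2n(2n^3+3)5^{-\Delta'}\le2^{-\Delta'}$. So a node is $\Delta$-tangled with probability at most
$$\sum_{\Delta'\ge\Delta}\big(5^{20h+2}\,2^{-L}\big)^{\Delta'}\le2^{-\Delta}.$$
These events decrease with $\Delta$ and, given the first $k$ levels, are i.i.d.\ over the nodes. The Dvoretzky--Kiefer--Wolfowitz inequality \cite{ma} states that the empirical distribution function of $m$ i.i.d.\ variables deviates somewhere by more than $t$ with probability at most $2e^{-2mt^2}$. We use it with $m=N_k^{10h}$ and $t=N_k^{-h}$.

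(d) Given the intervals of $v''$, those of $v'$ are independent, and each meets $[1-\eps,1]$ with probability at most
$$\frac{8/\eps+1}{8/\eps^2-2}\le\sqrt\eps\le N_1^{-1/10}.$$
A given pair thus violates the conclusion with probability at most $N_1^{-L/10}$. With $t=N_1^{2h}$, the probability that there are $t$ violating pairs, no two of which use a common group, is at most $(N_1^{20h+2-L/10})^t\le e^{-t}$. Outside this event, delete the groups used by a maximal family of such pairs.
\end{proof}

Fix such a tree. Let $\omega=(v_0,v_1,\dots)$ be a uniform random path from the root, and let $V^\eps_j(\omega)$ be the common point of the intervals $I_j(v_k)$. The interval $I_j(v_1)$ is uniform among those of level $1$, and $V_j^\eps$ is uniform on it. Hence the density of $V^\eps_j$ lies between $1/2$ and $2$. We define $\alpha$ as the average of the $2|\cE|$ laws of $V^\eps$ and $\one-V^\eps$, where $\one=(1,\dots,1)$.

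Let $\P_i$ denote probability conditionally on the whole sequence $(I_i(v_k))_{k\ge1}$. The later choices of pieces in coordinate $i$ are independent of $v_k$, so under $\P_i$ the node $v_k$ is uniform in a slab. For a set $\cA$ of slabs of level $k$, we claim that almost surely
\begin{align}
\P_i\big(|\cA(v_k)|>100L\big)&\le1/10&&\text{if $\cA$ has mass at most $6L$},\label{few}\\
\P_i\big(|\cA(v_k)|<L\big)&\le2^{1-h}&&\text{if $\cA$ has mass at least $2L$}.\label{many}
\end{align}
By (a) at all levels and martingale convergence, the law under $\P_i$ of any $h$ intervals $I_j(v_k)$, $j\ne i$, is uniform up to a relative error $31^{-h}$. Markov's inequality gives \eqref{few}. For \eqref{many}, let $S=|\cA(v_k)\setminus\{i\}|$, whose unconditional mean is $\lambda\ge2L-1$. Let $\tilde S$ be the corresponding sum of independent Bernoulli variables. Bernstein's inequality gives $\|\tilde S-\lambda\|_{L^h}=O(\sqrt{h\lambda})$, which is at most $\lambda/8$ if $A_0$ is large. Expanding the power,
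$$\E_i\big[(S-\lambda)^h\big]\le\E\big[(\tilde S-\lambda)^h\big]+31^{-h}\,\E\big[(\tilde S+\lambda)^h\big]\le2(\lambda/8)^h.$$
Since $S<L$ forces $|S-\lambda|\ge\lambda/4$, \eqref{many} follows.

\paragraph{Good nodes.}
Fix $\eps\in\cE$ and nondecreasing functions such that
\begin{equation}\label{hyp}
\begin{gathered}
f_j\le g_j,\qquad \textstyle\sum_j|\{f_j<g_j\}|\le1,\\
f_j\text{ and }g_j\text{ equal a common constant on each component of }[0,1]\setminus J_\eps.
\end{gathered}
\end{equation}
Write $X(\omega)=f(V^\eps(\omega))$ and $Y(\omega)=g(V^\eps(\omega))$, and introduce the subadditive cost
$$c(z)=\max_jz_j^++\frac1n\|z\|_1.$$
Given a set $\Omega^*$ of paths and $s>0$, we say that a node $v$ of level $k$ is \emph{$s$-good} if the following two conditions hold.
\begin{itemize}
\item[(G1)] If $\omega,\omega'\in\Omega^*$ and exactly one of them passes through $v$, then $c(Y(\omega')-X(\omega))\ge s/3$.
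\item[(G2)] If $\omega\in\Omega^*$ passes through $v$, then for all but at most $100L$ indices $j$, both $f_j$ and $g_j$ map $I_j(v_{k+1})$ into $[z_j,z_j+s]$, where $z_j=f_j(\min I_j(v))$.
\end{itemize}

\begin{lem}\label{good}
Under \eqref{hyp}, there are a set $\Omega^*$ and a nonincreasing function $k:(0,\infty)\to\{0,1,\dots\}$, vanishing for large $s$, such that for all $s>0$ and $i\le n$,
$$\P_i\big(\omega\in\Omega^*\text{ and }v_{k(s)}\text{ is $s$-good}\big)\ge1/2\quad\text{a.s.}$$
\end{lem}

\begin{proof}[Proof of Lemma \ref{good}]
\emph{Choice of the level.} Let $w_j(I)=g_j(\max I)-f_j(\min I)$. For $k\ge1$, let $\cA_k(s)$ be the set of slabs $(j,I)$ of level $k$ with $w_j(I)>s$. Let $\cA_0(s)$ be the set of slabs of level $1$ with $g_j(\max I)>f_j(0)+s$. Define $k(s)$ as the smallest $k\ge0$ for which $\cA_k(s)$ has mass at most $6L$. This function is nonincreasing and vanishes for large $s$.

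For $k\ge1$, call $(j,I)\in\cA_k(s)$ \emph{active} if $f_j=g_j$ somewhere on $I$. By \eqref{hyp}, the other slabs of $\cA_k(s)$ have mass at most $2/(N_k\delta_k)\le2$. Suppose that $[u,u']$ contains $2r+1$ active intervals of index $j$ from one grid, with $r\ge1$. Pick in them points $u_1\le\dots\le u_{2r+1}$ where $f_j=g_j$. Between $u_m$ and $u_{m+2}$ lies an active interval, so $f_j(u_{m+2})-f_j(u_m)>s$. Therefore
\begin{equation}\label{fence}
g_j(u')-f_j(u)\ge f_j(u')-g_j(u)>rs.
\end{equation}
In particular the number of active slabs is bounded in $k$, and $k(s)$ is finite.

\emph{Choice of $\Omega^*$.} We discard some nodes of level $1$, and $\Omega^*$ consists of the paths avoiding them. The sets $\cA_0(s)$ are nested, so their union over the $s$ with $k(s)=0$ has mass at most $6L$. Discard the nodes lying in more than $100L$ slabs of this union. The root is then $s$-good whenever $k(s)=0$. This covers every $s$ if $\eps=\eps_*$, for then $\cA_0(s)$ has mass at most $2n\eps_*\le2$.

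Suppose that $k(s)\ge1$ for some $s$, so that $\eps\ne\eps_*$. Let $\cB(s)$ be the set of slabs of level $1$ with $g_j(\min I)>f_j(0)+s$. An index $j$ occurring in $\cA_0(s)$ occurs at most twice in $\cA_0(s)\setminus\cB(s)$. It occurs at least six times in $\cB(s)$, since $g_j$ is constant on $(1-4\delta_1,1]$. So the nested sets $\cB(s)$ with $k(s)\ge1$ have mass at least $\frac34\cdot6L$, and they contain a common subset $\cB$ of mass $2L$. Discard the nodes with $|\cB(v)|<L$ and the groups given by (d) for $\cB$. If $k(s)\ge1$ and $\omega,\omega'\in\Omega^*$ have distinct nodes of level $1$, there is now a $j$ with
\begin{equation}\label{root}
X_j(\omega)=f_j(0),\qquad Y_j(\omega')>f_j(0)+s.
\end{equation}
Each group has one node in each slab, so \eqref{few}, \eqref{many} and (d) give $\P_i(\Omega^*)\ge9/10-o(1)$.

Now fix $s$ with $k=k(s)\ge1$. By \eqref{few} for $\cA_k(s)$, the node $v_k$ satisfies (G2) with $\P_i$-probability at least $9/10$. It remains to prove (G1) with probability $1-o(1)$. The last common node of the two paths in (G1) is some $v_l$ with $l<k$. The case $l=0$ is settled by \eqref{root}.

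\emph{Paths splitting at a level $l\ge\max(1,k-R)$.} The set $\cA_l(s)$ has mass more than $6L$. If $(j,I)$ belongs to it, then $I$ meets $J_\eps$, so the translates $I\pm\delta_l/2$ are also intervals of level $l$. The middle halves of these three intervals cover $I$. As $f_j\le g_j$, one of these halves has $w_j>s/3$. Each slab arises in this way at most three times. We thus get a set $\cA$ of slabs of level $l$ and mass $2L$ whose middle halves have $w_j>s/3$.

By \eqref{many} and (b), the following holds with probability at least $1-2^{2-h}$. For all paths $\omega,\omega'$ through distinct children of $v_l$, there is $j\in\cA(v_l)$ such that $V_j^\eps(\omega)$ is to the left and $V_j^\eps(\omega')$ to the right of the middle half of $I_j(v_l)$. Then $Y_j(\omega')-X_j(\omega)>s/3$. The total failure probability over these levels is at most $R\,2^{2-h}=o(1)$.

\emph{Paths splitting at a level $1\le l<k-R$.} If there is such a level, then $N_{k-1}\ge5^R\ge n^3$. Cut each grid of level $k-1$ into blocks of $n^3$ consecutive intervals, the last one possibly shorter. There are at most $3N_{k-1}/n^3$ blocks in all. From the active slabs of level $k-1$, remove the first $2n+1$ and the last $2n+1$ for each block and each $j$. The removed mass is at most $3n(4n+2)/n^3\le1$, so the remaining set $\cA$ has mass at least $6L-3$. By \eqref{many} and (c), outside an event of probability at most
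$$2^{1-h}+\sum_{1\le l<k-R}\big(2^{-(k-1-l)}+N_l^{-h}\big)=o(1),$$
we have $|\cA(v_{k-1})|\ge L$ and no such $v_l$ is $(k-1-l)$-tangled.

Consider then a path whose last node in common with $(v_0,\dots,v_k)$ is $v_l$. For some $j\in\cA(v_{k-1})$, its $j$-th interval of level $k-1$ is at distance more than $n^3\delta_{k-1}$ from $I_j(v_{k-1})$. So $2n+1$ active intervals of one grid lie between the two. By \eqref{fence}, $|Y_j(\omega')-X_j(\omega)|>ns$ whichever of the two paths passes through $v_k$. Hence $c(Y(\omega')-X(\omega))>s$.
\end{proof}

We can now build a Kantorovich potential, one scale at a time.

\begin{proof}[Proof of Lemma \ref{core}]
\emph{Reduction to \eqref{hyp}.} Let $E_j$ be the union of the open intervals $(f_j(u),g_j(u))$ over the $u$ with $f_j(u)<g_j(u)$, and let $\varphi_j(x)=|E_j\cap(-\infty,x)|$. By monotonicity, $E_j$ misses $(g_j(u),f_j(u))$ whenever $g_j(u)<f_j(u)$. Hence $\varphi_j\circ g_j-\varphi_j\circ f_j=(g_j-f_j)^+$. Since $\varphi_j$ is nondecreasing and $1$-Lipschitz, composing with it does not increase $M$. We may therefore assume that $f_j\le g_j$.

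It suffices to prove that, for each $\eps\in\cE$,
\begin{equation}\label{zone}
\sum_j\int_{J_\eps}(g_j-f_j)\,du\le O(\ell^2)\,M(f,g).
\end{equation}
Summing over $\eps$ bounds the integral over $[1/2,1]$. The integral over $[0,1/2]$ follows on replacing $(f,g,V,V')$ by $(-g(\one-\cdot),-f(\one-\cdot),\one-V',\one-V)$, which preserves $M$.

Replace both $f_j$ and $g_j$ by $f_j(\min J_\eps)$ to the left of $J_\eps$ and by $g_j(\max J_\eps)$ to its right. This increases no $(g_j(u')-f_j(u))^+$. Indeed, this quantity vanishes if $u'$ is to the left or $u$ to the right of $J_\eps$, and otherwise $g_j(u')$ has not increased and $f_j(u)$ has not decreased. So we may assume \eqref{hyp}.

\emph{The potential.} Take $s_0$ so large that $k(s_0)=0$ and $s_0\ge g_j(1)-f_j(0)$ for all $j$. Fix $T\ge1$. For a path $\omega$ and $0\le a\le T$, set
$$s_a=2^{-a}s_0,\quad k_a=k(s_a),\quad z_j^a=f_j\big(\min I_j(v_{k_a})\big),\quad Z_j^a=[z_j^a,z_j^a+s_a].$$
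Say that a stage $a\ge1$ is good for $\omega$ if $v_{k_a}$ is $s_a$-good. Starting from $O_j^0=\emptyset$, let
$$O_j^a=\begin{cases}(O_j^{a-1}\cup Z_j^{a-1})\setminus Z_j^a&\text{if $a$ is good},\\ O_j^{a-1}&\text{otherwise},\end{cases}$$
and define, for $x\in\R^n$,
$$\psi_a(\omega,x)=\sum_j\int_{z_j^a}^{x_j}\big(1_{O_j^a}-1_{O_j^{a-1}}\big)(t)\,dt,\qquad H=\sum_{a=1}^T\psi_a.$$
Since $k_a$ is nondecreasing, $\psi_a(\omega,\cdot)$ depends only on $v_{k_a}$. It vanishes if $a$ is not good. We prove three estimates.

First, for $\omega\in\Omega^*$ and $x\in\{X(\omega),Y(\omega)\}$,
\begin{equation}\label{size}
|\psi_a(\omega,x)|\le600Ls_a.
\end{equation}
Let $a$ be good. The $j$-th integrand is supported in $Z_j^{a-1}\cup Z_j^a$, so each term is at most $3s_a$ in absolute value. By (G2), the interval $[z_j^a,x_j]$ lies in $Z_j^a$, and thus misses $O_j^a$, for all but $100L$ indices. The same bound holds for $O_j^{a-1}$. Indeed, this set is empty if no earlier stage is good, and otherwise it misses $Z_j^b$, where $b$ is the previous good stage. If $k_b=k_a$, then $Z_j^a\subset Z_j^b$. If $k_b<k_a$, then (G2) at stage $b$ puts both $z_j^a$ and $x_j$ in $Z_j^b$ for all but $100L$ indices. So at most $200L$ terms are nonzero.

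Second, for $\omega,\omega'\in\Omega^*$, $x=X(\omega)$ and $y=Y(\omega')$,
\begin{equation}\label{lip}
H(\omega',y)-H(\omega,x)\le7400L\,c(y-x).
\end{equation}
By \eqref{size}, the stages with $s_a\le3c(y-x)$ contribute at most $7200L\,c(y-x)$. The other stages form an initial segment. If one of them is good for either path, both paths pass through its node by (G1). Thus $\psi_a(\omega,\cdot)=\psi_a(\omega',\cdot)$ on the whole segment. Its contribution is $0$ if it contains no good stage. Otherwise it telescopes to $\sum_j\int_{x_j}^{y_j}1_{O_j^b}$, where $b$ is its last good stage. By (G2), $x_j$ and $y_j$ lie in $Z_j^b$, which misses $O_j^b$, for all but $200L$ indices. Each remaining term is at most $(y_j-x_j)^+\le c(y-x)$.

Third,
\begin{equation}\label{gain}
\E\Big[1_{\Omega^*}\big(H(\omega,Y(\omega))-H(\omega,X(\omega))\big)\Big]\ge\frac14\sum_i\int_0^1(g_i-f_i-s_T)^+du.
\end{equation}
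The difference on the left equals $\sum_i|O_i^T\cap[X_i,Y_i]|$. Under $\P_i$, the numbers $X_i,Y_i$ and all the intervals $Z_i^a$ are deterministic. Let $t\in[X_i,Y_i]\setminus Z_i^T$. As $t\in Z_i^0$, there is a last stage $a-1<T$ with $t\in Z_i^{a-1}$. If $a$ is good, then $t$ belongs to $O_i^a$ and is never removed. Lemma \ref{good} gives $\P_i(\omega\in\Omega^*,\,t\in O_i^T)\ge1/2$. Integrating in $t$ and using that $V_i^\eps$ has density at least $1/2$ yields \eqref{gain}.

\emph{Conclusion.} Let $L'=7400L$ and
$$F(y)=\inf_{\omega\in\Omega^*}\big\{H(\omega,X(\omega))+L'c(y-X(\omega))\big\}.$$
This function is finite and satisfies $F(y)-F(x)\le L'c(y-x)$ on $\R^n$. For $\omega\in\Omega^*$ we have $F(X(\omega))\le H(\omega,X(\omega))$ and, by \eqref{lip}, $F(Y(\omega))\ge H(\omega,Y(\omega))$. As $f\le g$, the function
$$G(u)=F(g(u))-F(f(u))+\frac{L'}n\|g(u)-f(u)\|_1$$
is nonnegative on $[0,1]^n$. Keeping only the component $V^\eps$ of $\alpha$, we deduce from \eqref{gain} that
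$$\E[G(V)]\ge\frac1{8|\cE|}\sum_i\int_0^1(g_i-f_i-s_T)^+du.$$
On the other hand, let $\xi=g(V')-f(V)$ and $M=M(f,g)$. Then $0\le\E\|g(V)-f(V)\|_1=\E\sum_j\xi_j\le nM$, and hence $\E\|\xi\|_1\le2\E\sum_j\xi_j^+\le2nM$. Since $V$ and $V'$ have the same law,
$$\E[G(V)]\le L'\,\E[c(\xi)]+L'M\le4L'M.$$
Letting $T\to\infty$ gives \eqref{zone}, because $|\cE|L'=O(\ell^2)$.
\end{proof}

\paragraph{The lower bound.}
We turn to the second assertion. Let $U$ have law $dC$ for an arbitrary copula $C$, and set
$$d=\lfloor\ell^{1/5}\rfloor,\qquad\kappa=\lceil d^4\log d\rceil,\qquad N=d^\kappa,$$
so that $N^6\le\log n$ for large $n$. For a signed measure on $\{0,1\}^d$, let $\|\cdot\|$ be the sum of the absolute values of its weights. Let $\cH$ denote Shannon entropy. We first select $d$ coordinates.

\begin{lem}\label{select}
There are distinct indices $j_1,\dots,j_d$ such that the laws $Q(t)$ of $(1_{\{U_{j_i}\ge t\}})_{i\le d}$ satisfy
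$$\sum_{m=1}^N\Big\|Q\Big(\frac mN\Big)-Q\Big(\frac{m-1}N\Big)\Big\|\le6\sqrt d.$$
\end{lem}

\begin{proof}[Proof of Lemma \ref{select}]
Let $t$ range over $\{1/N,2/N,\dots,1\}$ and set $\chi_j^t=1_{\{U_j\ge t\}}$. For a probability vector $\beta$ on $\{1,\dots,n\}$, let $S^t=\sum_j\beta_j\chi_j^t$. Choose $\beta$ maximizing
$$\cH(\beta)+N^4\sum_t\E\big[(S^t)^2\big].$$
Comparison with the uniform vector gives $\cH(\beta)\ge\log n-N^5$. Since also $\cH(\beta)\le\log2+(1-\max_j\beta_j)\log n$, we get $\max_j\beta_j\le2/N$.

If $|\gamma_j|\le1$ and $\sum_j\beta_j\gamma_j=0$, the two probability vectors $(\beta_j(1\pm\gamma_j))_j$ have average entropy at least $\cH(\beta)-\log2$. Maximality and the parallelogram identity then give $\E[(\sum_j\beta_j\gamma_j\chi_j^t)^2]\le N^{-4}$. Let $\phi$ be a random variable with $|\phi|\le1$, and $b_j=\E[\phi\,(\chi_j^t-S^t)]$, so that $\sum_j\beta_jb_j=0$. Taking $\gamma_j=\frac12(\operatorname{sgn}b_j-\sum_m\beta_m\operatorname{sgn}b_m)$, we obtain
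\begin{equation}\label{reg}
\sum_j\beta_j|b_j|=2\,\E\Big[\phi\sum_j\beta_j\gamma_j\chi_j^t\Big]\le2N^{-2}.
\end{equation}

Draw $j_1,\dots,j_d$ independently from $\beta$, and let $\bar Q(t)=\E[\mathrm{Ber}(S^t)^{\otimes d}]$. Each weight of $Q(t)$ is the expectation of a product of $d$ factors $\chi_{j_i}^t$ or $1-\chi_{j_i}^t$. Replace $\chi_{j_i}^t$ by $S^t$ in one factor at a time, using \eqref{reg} with $\phi$ the product of the other factors. This shows that $\sum_t\|Q(t)-\bar Q(t)\|$ has mean at most $2^{d+1}d/N$. Two indices coincide with probability at most $d^2/N$. So there are distinct indices for which $\sum_t\|Q(t)-\bar Q(t)\|\le1$. Also $Q(0)=\bar Q(0)$.

By the Cauchy--Schwarz inequality, the curve $a\mapsto\mathrm{Ber}(a)^{\otimes d}$ has speed at most $\sqrt{d/(a(1-a))}$, and hence length at most $\pi\sqrt d$. As $S^t$ is monotone in $t$, the curve $\bar Q$ has length at most $\pi\sqrt d$ as well. Finally, $\pi\sqrt d+2\le6\sqrt d$.
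\end{proof}

Relabel these coordinates $1,\dots,d$. The other marginals of our measures will be Dirac masses at $0$, and we omit them.

Next we choose a scale. Let $\xi_{k,i}\in\{0,\dots,d-1\}$ be the $k$-th digit of $U_i$ in base $d$. Let $\sigma_k$ be the ordering, with ties, of the numbers $\lfloor d^kU_i\rfloor$, $i\le d$. The sequence $\sigma=(\sigma_0,\dots,\sigma_\kappa)$ changes at most $d-1$ times. It is determined by a permutation sorting the $U_i$ and by the levels at which consecutive ones separate. Thus $\cH(\sigma)\le d\log(d(\kappa+1))\le6d\log d$. Let $\mathcal F_{k,i}$ be generated by $\sigma_k$ and $\lfloor d^kU_i\rfloor$, and set
$$\eta_{k,i}=\E\Big|\P(\xi_{k+1,i}=i-1\mid\mathcal F_{k,i})-\frac1d\Big|.$$
The digits of $U_i$ are independent and uniform. The inequalities of Pinsker and Jensen, followed by the chain rule, give
$$2\sum_{k<\kappa}\eta_{k,i}^2\le\sum_{k<\kappa}\big(\log d-\cH(\xi_{k+1,i}\mid\mathcal F_{k,i})\big)\le\kappa\log d-\cH(\xi_{1,i},\dots,\xi_{\kappa,i}\mid\sigma)\le\cH(\sigma).$$
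So the average of $\eta_{k,i}$ over $0\le k<\kappa$ is at most $\sqrt3\,d^{-3/2}$. That of $\P(\sigma_{k+1}\ne\sigma_k)$ is at most $d/\kappa$. We can therefore fix $k<\kappa$ with
\begin{equation}\label{scale}
\sum_{i=1}^d\eta_{k,i}+d\,\P(\sigma_{k+1}\ne\sigma_k)\le\frac2{\sqrt d}.
\end{equation}

We now define the marginals. Let $\tau=d^{-k-1}$, and let $B=[u,u+d\tau)$ range over the $d$-adic intervals of length $d^{-k}$. The laws $\mu^B$ and $\rho^B$ of
$$X^B=\big(1_{\{U_i\ge u+i\tau\}}\big)_{i\le d},\qquad Y^B=\big(1_{\{U_i\ge u+(i-1)\tau\}}\big)_{i\le d}$$
admit the copula $C$, and $(X^B,Y^B)$ has law $\mu^B\diamond\rho^B$. We have $X_i^B\ne Y_i^B$ exactly when $U_i\in B$ and $\xi_{k+1,i}=i-1$. On $\{\sigma_{k+1}=\sigma_k\}$, all the coordinates lying in $B$ have the same next digit, so this happens for at most one $i$. Consequently
\begin{equation}\label{costs}
\sum_B\E\|Y^B-X^B\|_1=1,\qquad\sum_B\cD_{p,q}^p(\mu^B,\rho^B)\ge1-d\,\P(\sigma_{k+1}\ne\sigma_k)\ge\frac12.
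\end{equation}

The measures $\mu^B$ and $\rho^B$ are nevertheless much closer, because these moves telescope. For $0\le i\le d$, let $Z^i$ have coordinates $1_{\{U_j\ge u\}}$ for $j\le i$ and $1_{\{U_j\ge u+d\tau\}}$ for $j>i$. If $\sigma_{k+1}=\sigma_k$ and $X_i^B\ne Y_i^B$, then $X^B=Z^{i-1}$ and $Y^B=Z^i$. Writing $\delta_x$ for the Dirac mass at $x$, we thus have on $\{\sigma_{k+1}=\sigma_k\}$
\begin{equation}\label{tele}
\delta_{Y^B}-\delta_{X^B}=\sum_{i=1}^d1_{\{\xi_{k+1,i}=i-1\}}\big(\delta_{Z^i}-\delta_{Z^{i-1}}\big).
\end{equation}
The measure $\delta_{Z^i}-\delta_{Z^{i-1}}$ vanishes unless $U_i\in B$. It is $\mathcal F_{k,i}$-measurable, since when $U_i\in B$ the ordering $\sigma_k$ tells which coordinates lie below, in and above $B$.

Take expectations in \eqref{tele}. Both sides always have norm at most $2|\{i:U_i\in B\}|$, so the event $\{\sigma_{k+1}\ne\sigma_k\}$ causes an error of at most $4d\,\P(\sigma_{k+1}\ne\sigma_k)$ in total over $B$. Replacing each indicator by $1/d$ causes a further total error of at most $2\sum_i\eta_{k,i}$. What remains is $(Q(u)-Q(u+d\tau))/d$. By Lemma \ref{select} and \eqref{scale}, the numbers $t_B=\frac12\|\rho^B-\mu^B\|$ satisfy
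$$\sum_Bt_B\le\frac7{\sqrt d}.$$

Let $r=p/q\in[0,1)$. For distinct $x,y\in\{0,1\}^d$ we have $\|x-y\|_q^p=\|x-y\|_1^r$. For the metric cost $\|x-y\|_1$, some optimal coupling leaves the common mass in place and so moves a mass $t_B$. H\"older's inequality for this coupling gives $\cW_{p,q}^p(\mu^B,\rho^B)\le t_B^{1-r}\,(\E\|Y^B-X^B\|_1)^r$. Summing over $B$ with H\"older's inequality and \eqref{costs},
$$\frac12\le K_{p,q}(C)^p\sum_B\cW_{p,q}^p(\mu^B,\rho^B)\le K_{p,q}(C)^p\Big(\frac7{\sqrt d}\Big)^{1-p/q}.$$
Hence $K_{p,q}(C)\ge\frac1{14}\,d^{(1/p-1/q)/2}$. Since $d=\lfloor\ell^{1/5}\rfloor$, this is the second assertion.\qed

\end{document}
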